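# The Aubin Property and Strong Regularity for Variational Inequalities with Pointwise Bounds in $L^2$

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study variational inequalities in $L^2(\mu)$, with $\mu$ σ-finite, a continuously differentiable operator and pointwise bounds on the unknown. We prove that the solution map is locally single-valued and Lipschitz continuous if and only if it has the Aubin property and one linear Wiener-Hopf operator is injective. The second condition is automatic for optimality systems. If the constraint set has an extreme point, a solution map which has nonempty values and is Lipschitz continuous in the Hausdorff metric is single-valued. This carries the box-constrained case of the Dontchev-Rockafellar theorem to infinite dimensions, with no monotonicity or compactness assumption on the operator. Versions for scalar pointwise maximal monotone terms are also proved.

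**Keywords**—Variational inequalities, Wiener-Hopf equations, Aubin property, Strong regularity, Complementarity problems.

## 1. INTRODUCTION

Since the work of Stampacchia [1], a basic question about a variational inequality has been whether it has a unique solution depending Lipschitz continuously on the data. Shi [2] and Robinson [3] approached variational inequalities through an equivalent equation, called the Wiener-Hopf or normal equation. Noor [4] extended the equivalence to multivalued operators and solved the equation under strong monotonicity, using the Hausdorff metric to control a multivalued perturbation. When monotonicity is dropped, the solution map itself becomes multivalued. Can it be Lipschitz continuous in the Hausdorff metric and still take several values?

In $\mathbb R^n$ the answer is no for polyhedral constraints. Dontchev and Rockafellar [5] proved that even the local form of this continuity, the Aubin property, implies strong regularity in the sense of Robinson [6]. For linear complementarity problems see [7], for another proof see Ioffe [8], and for an extension to $C^2$-cone reducible sets see Ma and Sun [9]. These results are finite-dimensional. In infinite dimensions the implication is known for monotone maps [10], and a stronger stability property has been characterized by local strong monotonicity [11]. We know of no earlier version for general operators and infinitely many constraints.

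In this paper, we obtain such a version for pointwise bounds in $L^2(\mu)$ and continuously differentiable operators. There is one obvious obstruction, since a surjective linear operator may have a kernel. We show that it is the only one, and that it need be checked for a single operator. We also show that it cannot occur for optimality systems, or in the global problem when the constraint set has an extreme point.

On a space without atoms there are no determinants, and the active set cannot be changed one index at a time. Our substitute comes from the linear theory of general Wiener-Hopf operators [12]. Devinatz and Shinbrot [13] proved that an operator whose compressions to *all* closed subspaces are invertible is coercive up to a scalar factor. We show that a uniform lower bound for the compressions to the subspaces $L^2(E)$ alone forces *local* coercivity up to sign.

Section 2 contains the setting and the tools that we quote. Section 3 contains two linear theorems, followed by the local and global results.

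## 2. PRELIMINARIES

Let $(\Omega,\Sigma,\mu)$ be a complete σ-finite measure space, and let $H$ be the real space $L^2(\mu)$. All sets and functions are measurable, and pointwise relations hold almost everywhere. We identify a bounded function with the operator of multiplication by it, and we fix $e\in H$ with $e>0$.

Let $H_E$ consist of the functions that vanish off $E$. For a bounded linear operator $B$, the compression
$$B_E=1_EB|_{H_E}$$
is a general Wiener-Hopf operator in the sense of [12,13].

**Definition 2.1.** An operator $V:H\to2^H$ is *pointwise maximal monotone* if
$$V(u)=\{y\in H:\ y(x)\in\beta(x,u(x))\},$$
where each $\beta(x,\cdot)$ is a maximal monotone graph in $\mathbb R\times\mathbb R$, its resolvent $\varphi(x,\cdot)=(I+\beta(x,\cdot))^{-1}$ is measurable in $x$, and $\varphi(\cdot,0)\in H$.

Each $\varphi(x,\cdot)$ is nondecreasing and 1-Lipschitz. The resolvent $J=(I+V)^{-1}$ is given on all of $H$ by $Jz=\varphi(\cdot,z(\cdot))$.

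Throughout, $V$ is pointwise maximal monotone and $T:H\to H$ is continuously Fréchet differentiable. Given $f\in H$, we seek $u\in H$ and $y\in V(u)$ such that
$$Tu+y=f.\tag{2.1}$$
The set of solutions $u$ is denoted by $S(f)$.

**Special Cases**

**CASE I.** Let $K=\{v\in H:\psi_-\le v\le\psi_+\}$ be nonempty, where the bounds may take infinite values. We call $K$ a *box*. If $V$ is the normal cone operator of $K$, then $J=P_K$, and (2.1) becomes
$$u\in K,\qquad\langle Tu-f,v-u\rangle\ge0\quad\text{for all }v\in K.\tag{2.2}$$
For $K=H_+=\{v\ge0\}$ this is the complementarity problem.

**CASE II.** With single-valued operators, the problem of [4] has the form $g(u)\in K$, $\langle Tu-f,v-g(u)\rangle\ge0$ for all $v\in K$. If $g$ is $C^1$, Lipschitz continuous and strongly monotone, it is a bi-Lipschitz diffeomorphism, and the problem is (2.2) for $T\circ g^{-1}$.

**CASE III.** Let $F:L^2(\mu_1)\to\mathbb R$ and $G:L^2(\mu_1)\to L^2(\mu_2)$ be $C^2$. The optimality system for minimizing $F(w)$ subject to $G(w)\le0$ and pointwise bounds on $w$ is (2.2) on the disjoint union of the two measure spaces, with $\lambda\ge 0$ and
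$$T(w,\lambda)=\big(\nabla F(w)+G'(w)^*\lambda,\,-G(w)\big).$$
Here $\sigma T'(w,\lambda)$ is self-adjoint, where $\sigma=1$ on the first space and $\sigma=-1$ on the second.

The Wiener-Hopf equation associated with (2.1) is
$$Wz=f,\qquad\text{where }Wz=T(Jz)+z-Jz.\tag{2.3}$$

**Lemma 2.1.** (Compare [2–4].) *The map $z\mapsto(Wz,Jz)$ is a homeomorphism of $H$ onto the graph of $S$, with inverse $(f,u)\mapsto u+f-Tu$.*

Indeed, $y\in V(u)$ is equivalent to $u=J(u+y)$.

**Definition 2.2.** The map $S$ is said to be:

(a) *$M$-Lipschitz continuous* if its values are nonempty and, for some $\eta>0$,
$$\operatorname{dist}(u,S(f'))\le\eta\|f-f'\|\quad\text{for all }f,f'\in H,\ u\in S(f);$$

(b) a map with the *Aubin property* at a point $(\bar f,\bar u)$ of its graph if this inequality holds for $f,f'$ near $\bar f$ and $u\in S(f)$ near $\bar u$;

(c) *strongly regular* at $(\bar f,\bar u)$ if, for some neighbourhood $\mathcal U$ of $\bar u$, the map $f\mapsto S(f)\cap\mathcal U$ is a single-valued Lipschitz map on a neighbourhood of $\bar f$.

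We call $\zeta\in H$ a *smooth point* if $\varphi(x,\cdot)$ is differentiable at $\zeta(x)$ for almost every $x$. We write $d_\zeta(x)\in[0,1]$ for the derivative. By dominated convergence, $W$ then has the Gâteaux derivative
$$W'(\zeta)=T'(J\zeta)\,d_\zeta+I-d_\zeta .$$
Smooth points are dense, since by Fubini's theorem $z+te$ is smooth for almost every $t\in\mathbb R$.

We quote three results. The first is Stegall's variational principle, applied on a large ball.

**Lemma 2.2.** [14] *Let $\Psi$ be a continuous function on a real Hilbert space, with $\Psi(v)\ge\gamma\|v\|^2$ for some $\gamma>0$. Then $\Psi-\langle\ell,\cdot\rangle$ attains its minimum for a dense set of vectors $\ell$.*

**Lemma 2.3.** [15, Theorem III.22] *A product measurable subset of $\Omega\times\mathbb R$ with nonempty section over each $x\in\Omega$ contains the graph of a measurable function.*

**Lemma 2.4.** [16] *Let $W:H\to H$ be a local homeomorphism. Suppose that every continuous path $z:[0,t_0)\to H$, $t_0<\infty$, for which $Wz(t)$ is affine in $t$ has a limit as $t\to t_0$. Then $W$ is a homeomorphism onto $H$.*

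## 3. MAIN RESULTS

We begin with the local counterpart of the Devinatz-Shinbrot theorem. As in Burkholder's method for martingale transforms, the proof integrates a specially chosen function of the pair $(v,Bv)$.

**Theorem 3.1.** *Let $B$ be a bounded linear operator on $H$, and let $0<c'<c$. Suppose that*
$$\|B_Ev\|\ge c\|v\|\quad\text{for all }E\in\Sigma,\ v\in H_E.\tag{3.1}$$
*Then every nonnull set contains a nonnull set $G$ such that, for one choice of sign,*
$$\pm\langle Bv,v\rangle\ge c'\|v\|^2\quad\text{for all }v\in H_G.$$

**Proof.** Suppose that a nonnull set $\Omega_0$ contains no such $G$. The values of a quadratic form on a unit sphere fill an interval. Hence, for every nonnull $G\subset\Omega_0$, there is a unit vector $w\in H_G$ with $|\langle Bw,w\rangle|<c'$.

Put $m=\|B\|+c$ and $C=1+(1+m)/(c-c')$. Choose $\varepsilon>0$ with
$$2\varepsilon(1+m^2)C^2<1.\tag{3.2}$$
Let $\chi:\mathbb R\to(0,\infty)$ be smooth, with $\chi(t)=|t|-\varepsilon$ for $|t|\ge2\varepsilon$. Define
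$$U(p,q)=(p^2+q^2)\,\chi\Big(\frac{pq}{p^2+q^2}\Big),\qquad U(0,0)=0.$$
This function is homogeneous of degree two, and it is smooth and positive off the origin. Thus $\nabla U$ is Lipschitz continuous, with constant $L$, say. Moreover,
$$U(p,q)=|pq|-\varepsilon(p^2+q^2)\quad\text{if }|pq|\ge2\varepsilon(p^2+q^2).\tag{3.3}$$

*Step 1: A shift.* Cover $[-c',c']$ by finitely many intervals $[\lambda-\varepsilon/2,\lambda+\varepsilon/2]$ with $|\lambda|\le c'$. For one of these $\lambda$ there is a nonnull $\Omega_1\subset\Omega_0$ such that every nonnull $G\subset\Omega_1$ carries a unit vector $w$ with
$$|\langle Rw,w\rangle|\le\varepsilon/2,\qquad\text{where }R=B-\lambda I.\tag{3.4}$$
Otherwise we could shrink $\Omega_0$ finitely many times and exclude all the intervals. We call unit vectors satisfying (3.4) *neutral*. Note that $\|R\|\le m$, and that $R$ satisfies (3.1) with constant $c-c'$.

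*Step 2: Localization.* We claim that there is a nonnull $\Omega_2\subset\Omega_1$ such that every nonnull $F\subset\Omega_2$ carries a neutral vector $w$ with
$$\|1_{\Omega_2\setminus F}Rw\|^2\le\varepsilon/(2L).\tag{3.5}$$
If not, there are nonnull sets $\Omega_1=G_0\supset G_1\supset\cdots$ such that every neutral $w\in H_{G_{k+1}}$ satisfies $\|1_{G_k\setminus G_{k+1}}Rw\|^2>\varepsilon/(2L)$. A neutral $w\in H_{G_n}$ then satisfies $m^2\ge\|Rw\|^2>n\varepsilon/(2L)$, which is false for large $n$.

*Step 3: A minimizer.* Apply Lemma 2.2 on $H_{\Omega_2}$ to
$$\Psi(v)=\int_{\Omega_2}U(v,Rv)\,d\mu .$$
For some $\ell\ne0$, the function $\Psi-\langle\ell,\cdot\rangle$ has a minimizer $v$. Since $\Psi$ is homogeneous of degree two, the minimum is negative, so $v\ne0$.

Let $\rho=\min(|v|,|Rv|)$ and $E=\{|v|>|Rv|\}$. Then $\|1_{E^c}v\|\le\|\rho\|$, and
$$(c-c')\|1_Ev\|\le\|1_ERv\|+m\|1_{E^c}v\|\le(1+m)\|\rho\|.$$
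Hence
$$\|v\|^2\le C^2\|\rho\|^2\le C^2\int|v\,Rv|\,d\mu.$$
By (3.2), the inequality $|v\,Rv|\le2\varepsilon(v^2+(Rv)^2)$ cannot hold almost everywhere. So, for some $\sigma\in\{-1,1\}$, the set
$$F=\{\sigma v\,Rv>2\varepsilon(v^2+(Rv)^2)\}\subset\Omega_2$$
is nonnull.

*Step 4: The second variation.* Take a neutral $w\in H_F$ satisfying (3.5). By minimality,
$$t^{-2}\big[\Psi(v+tw)+\Psi(v-tw)-2\Psi(v)\big]\ge0.$$
The integrand of this expression is bounded in absolute value by $L(w^2+(Rw)^2)$. On $F$ its limit as $t\to0$ is determined by (3.3). Off $F$ we have $w=0$. Dominated convergence gives
$$0\le2\int_F\big[\sigma w\,Rw-\varepsilon(w^2+(Rw)^2)\big]d\mu+L\|1_{\Omega_2\setminus F}Rw\|^2\le\varepsilon-2\varepsilon+\frac\varepsilon2<0.$$
This contradiction proves the theorem. ∎

The next theorem replaces the finite-dimensional arguments about signs of determinants. Its proof follows the idea of principal pivoting, with the sets supplied by Theorem 3.1 in place of single indices.

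Let $M_0,M_1$ be bounded linear operators on $H$. For $\theta:\Omega\to[0,1]$, put
$$M_\theta=M_0(1-\theta)+M_1\theta,\qquad a(y)=M_0^*y,\qquad b(y)=M_1^*y.$$
Thus $M_\theta^*y=(1-\theta)a(y)+\theta b(y)$. We write $M[E]$ for $M_\theta$ when $\theta=1_E$.

**Theorem 3.2.** *Let $M_0$ be injective, and suppose that, for some $c>0$,*
$$\|M_\theta^*y\|\ge c\|y\|\tag{3.6}$$
*for all $y\in H$ and all indicator functions $\theta$.*

(i) *Every $M[E]$ is invertible.*

(ii) *Suppose in addition that there is $s:\Omega\to\{-1,1\}$ such that (3.6) holds for all $\theta:\Omega\to[0,1]$ and $y\in H$ satisfying*
$$s\,(b(y)-a(y))\ge0\quad\text{on }\{0<\theta<1\}.\tag{3.7}$$
*Then every $M_\theta$ is invertible, and $\|M_\theta^{-1}\|\le1/c$.*

**Proof.** Let $\Lambda=\max(\|M_0\|,\|M_1\|)$. By (3.6), each $M[E]$ is surjective. If it is injective, its inverse has norm at most $1/c$.

Suppose that $M[E]$ is invertible and that $F$ is a nonnull set disjoint from $E$. For $v\in H_F$, put $y_v=(M[E]^*)^{-1}v$. Then
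$$b(y_v)=0\text{ on }E,\qquad a(y_v)=v\text{ on }E^c,\qquad c\|y_v\|\le\|v\|\le\Lambda\|y_v\|.\tag{3.8}$$
Define $B$ on $H_F$ by $Bv=1_Fb(y_v)$. For $G\subset F$ and $v\in H_G$, we have
$$M[E\cup G]^*y_v=B_Gv,\tag{3.9}$$
and so $\|B_Gv\|\ge(c/\Lambda)\|v\|$. By Theorem 3.1, there is a nonnull $G\subset F$ such that, for one choice of sign,
$$\pm\langle Bv,v\rangle\ge\frac c{2\Lambda}\|v\|^2\quad\text{for all }v\in H_G.\tag{3.10}$$

(i) Fix $E_1\in\Sigma$, and consider the sets $E\subset E_1$ for which $M[E]$ is invertible. This family contains $\emptyset$. It is closed under increasing countable unions, because the bound $\|M[E]h\|\ge c\|h\|$ passes to strong limits. By exhaustion with respect to an equivalent finite measure, it has a member $E$ that is maximal up to null sets.

Suppose that $F=E_1\setminus E$ is nonnull, and take $G$ as in (3.10). By the Lax-Milgram lemma and (3.9), the range of $M[E\cup G]^*$ contains $H_G$. Also, $M[E\cup G]^*-M[E]^*$ takes values in $H_G$, and $M[E]^*$ is surjective. Hence $M[E\cup G]^*$ is surjective, and $M[E\cup G]$ is invertible. This contradicts maximality, so $E=E_1$.

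(ii) Put $\gamma=c^3/(4\Lambda)$. We first claim that, for any disjoint $E,F$ with $F$ nonnull, there is $k\ne0$ such that
$$b(k)=0\text{ on }E,\qquad a(k)=0\text{ off }E\cup F,\qquad\langle a(k),b(k)\rangle\ge2\gamma\|k\|^2.\tag{3.11}$$

Shrinking $F$, we may assume that $s$ is constant on it. By (i), we can form $B$ and $G$ as above. Suppose that the sign in (3.10) is negative. Stampacchia's theorem [1], applied to the coercive operator $-B_G$ on the positive cone of $H_G$, gives $v\ge0$ with $-B_Gv\ge1_Ge$. Thus $y=y_v$ satisfies $b(y)<0\le a(y)$ on $G$. Define
$$\theta=1\text{ on }E,\qquad\theta=\frac{a(y)}{a(y)-b(y)}\text{ on }G,\qquad\theta=0\text{ elsewhere}.$$
Then $M_\theta^*y=0$ by (3.8), while $y\ne0$ and one of $y,-y$ satisfies (3.7). This is impossible, so the sign in (3.10) is positive. Since $\langle a(y_v),b(y_v)\rangle=\langle v,Bv\rangle$, the vector $k=y_v$ satisfies (3.11) for any nonzero $v\in H_G$.

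Next, let
$$\delta(p,q)=\min_{0\le t\le1}|(1-t)p+tq|.$$
This equals $0$ if $pq\le0$, and $\min(|p|,|q|)$ if $pq\ge0$. For $\varepsilon>0$, put
$$\Phi(y)=\int\delta(a(y),b(y))^2d\mu,\qquad\Psi(y)=\Phi(y)-\varepsilon\langle a(y),b(y)\rangle+\varepsilon\gamma\|y\|^2.$$
Since $pq\le\delta(p,q)\max(|p|,|q|)$, we have $\delta(p,q)^2-\varepsilon pq\ge-\varepsilon^2(p^2+q^2)/4$. Therefore
$$\Psi(y)\ge(\varepsilon\gamma-\varepsilon^2\Lambda^2/2)\|y\|^2.$$
Take $\varepsilon$ so small that both this coefficient and $c_\varepsilon=c^2-\varepsilon\Lambda^2$ are positive. By Lemma 2.2, for a dense set of $\ell$ the function $\Psi-2\langle\ell,\cdot\rangle$ has a minimizer $y$. Put
$$F=\{a(y)b(y)<0\},\qquad E=\{|b(y)|<|a(y)|\}\setminus F.$$

Suppose that $F$ is nonnull, and take $k$ as in (3.11). Replace $y$ by $y+tk$. Off $F$, the value of $\delta$ does not increase, because an argument of smallest modulus is unchanged. At each point of $F$, the new value of $\delta$ is at most $|t|(|a(k)|+|b(k)|)$ and vanishes for small $t$. Hence $\Phi(y+tk)\le\Phi(y)+o(t^2)$, and minimality gives
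$$0\le\Psi(y+tk)+\Psi(y-tk)-2\Psi(y)\le-2\varepsilon\gamma t^2\|k\|^2+o(t^2).$$
This is impossible, so $F$ is null.

It follows that $\Phi(y)=\|M[E]^*y\|^2\ge c^2\|y\|^2$, and so $\Psi(y)\ge c_\varepsilon\|y\|^2$. Consequently, for every $h\in H$,
$$\Psi(h)-2\langle\ell,h\rangle\ge c_\varepsilon\|y\|^2-2\langle\ell,y\rangle\ge-\|\ell\|^2/c_\varepsilon.$$
By density, the inequality between the outer terms holds for all $\ell$. Taking $\ell=c_\varepsilon h$ and letting $\varepsilon\to0$, we obtain $\Phi(h)\ge c^2\|h\|^2$.

Since $\|M_\theta^*h\|^2\ge\Phi(h)$, inequality (3.6) holds for all $\theta$ and all vectors. The method of continuity, applied to $M_{t\theta}^*$ for $0\le t\le1$, now shows that $M_\theta$ is invertible with $\|M_\theta^{-1}\|\le1/c$. ∎

We can now prove the main theorem.

**Theorem 3.3.** *Let $T$ be continuously differentiable and $V$ pointwise maximal monotone. Suppose that $S$ has the Aubin property at $(\bar f,\bar u)$, and put $\bar z=\bar u+\bar f-T\bar u$. Then there is an open ball $O$ centred at $\bar z$ for which the following are equivalent:*

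(a) *$W'(\zeta)$ is injective at some smooth point $\zeta\in O$;*

(b) *for some $c_0>0$, $\|Wz-Wz'\|\ge c_0\|z-z'\|$ for all $z,z'\in O$;*

(c) *$S$ is strongly regular at $(\bar f,\bar u)$.*

*These conditions hold if, for some $\sigma:\Omega\to\{-1,1\}$, the operator $\sigma T'(\bar u)$ is the sum of a self-adjoint operator and a compact operator.*

**Proof.** By Lemma 2.1, the Aubin property and the local Lipschitz continuity of $T$, there are $\kappa,r>0$ with the following property. If $\|z-\bar z\|<r$ and $f$ is sufficiently close to $Wz$, then
$$Wz'=f\quad\text{for some }z'\text{ with }\|z'-z\|\le\kappa\|f-Wz\|.\tag{3.12}$$
Put $A=T'(\bar u)$, $N=A-I$ and $\varepsilon=1/(4\kappa)$. Decrease $r$ so that $\|T'(u)-A\|\le\varepsilon$ whenever $\|u-\bar u\|<r$. Let $O_1$ and $O$ be the open balls about $\bar z$ of radii $r$ and $r/3$. For $z,z'\in O_1$,
$$\|Wz'-Wz-(z'-z)-N(Jz'-Jz)\|\le\varepsilon\|z'-z\|.\tag{3.13}$$
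For $d:\Omega\to[0,1]$, write $L_d=I+Nd$.

*Step 1: Linearization.* This step is a form of the usual necessary coderivative condition for the Aubin property. Let $\zeta\in O_1$, $y\in H$, $q=N^*y$ and $d:\Omega\to[0,1]$. Put
$$R(x,\tau)=\varphi(x,\zeta(x)+\tau)-\varphi(x,\zeta(x))-d(x)\tau,$$
so that $|R(x,\tau)|\le|\tau|$. We show that if
$$\liminf_{\tau\to0}\frac{q(x)R(x,\tau)}{|\tau|}\ge0\quad\text{for almost every }x,\tag{3.14}$$
then
$$\|L_d^*y\|\ge3\varepsilon\|y\|.\tag{3.15}$$

For small $t>0$, (3.12) gives $h_t$ with $\|h_t\|\le\kappa\|y\|$ and $W(\zeta+th_t)=W\zeta-ty$. Let $r_t=R(\cdot,th_t)/t$. By (3.13),
$$\|y+L_dh_t+Nr_t\|\le\|y\|/4.$$
Taking the inner product with $y$, we get
$$\tfrac34\|y\|^2\le\kappa\|y\|\,\|L_d^*y\|+\int(qr_t)^-\,d\mu.\tag{3.16}$$
Define
$$\omega_t(x)=\sup_{0<|\tau|\le\sqrt t}\frac{(q(x)R(x,\tau))^-}{|\tau|},\qquad X_t=\{|h_t|>t^{-1/2}\}.$$
Then $(qr_t)^-\le(\omega_t+1_{X_t}|q|)\,|h_t|$. Since $\omega_t\le|q|$, condition (3.14) gives $\|\omega_t\|\to0$. Since $\mu(X_t)\le t\kappa^2\|y\|^2$, we also have $\|1_{X_t}q\|\to0$. Thus the integral in (3.16) tends to zero, and (3.15) follows.

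In particular, (3.15) holds for all $y$ when $\zeta\in O_1$ is smooth and $d=d_\zeta$. In that case $\|W'(\zeta)-L_d\|\le\varepsilon$, so the adjoints of both operators are bounded below by $2\varepsilon$. If either operator is injective, it is invertible and bounded below by $2\varepsilon$, and then the other is injective too.

*Step 2: (a) implies (b).* Let $\zeta^*\in O$ be the point in (a), and let $z_0,z_1\in O$. By continuity we may assume that $z_0\ne z_1$ almost everywhere, since this holds after replacing $z_1$ by $z_1+te$ for all but countably many $t$. Put
$$d=\frac{Jz_1-Jz_0}{z_1-z_0}.$$
The number $d(x)$ is the mean of the derivative of $\varphi(x,\cdot)$ between $z_0(x)$ and $z_1(x)$. By Lemma 2.3, there are smooth points $\zeta_0,\zeta_1$, lying pointwise between $z_0$ and $z_1$, such that
$$d_0:=d_{\zeta_0}\le d\le d_{\zeta_1}=:d_1.$$
Every function $\zeta$ used below satisfies
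$$|\zeta-\bar z|\le|\zeta^*-\bar z|+|z_0-\bar z|+|z_1-\bar z|,$$
and hence belongs to $O_1$.

The points $1_{E^c}\zeta^*+1_E\zeta_0$ are smooth. By Step 1, Theorem 3.2(i) applies to the pair $L_{d_{\zeta^*}},L_{d_0}$. It shows that $L_{d_0}$ is invertible.

We now verify the hypotheses of Theorem 3.2(ii) for $M_0=L_{d_0}$, $M_1=L_{d_1}$ and $c=3\varepsilon$. Here $M_\theta=L_{d^\theta}$, where $d^\theta=(1-\theta)d_0+\theta d_1$. Let $s=1$ where $\zeta_1\ge\zeta_0$, and $s=-1$ elsewhere. Given $\theta$, put
$$D=\{0<\theta<1\}\cap\{d_0<d_1\}.$$
For $x\in D$, consider the function
$$\tau\mapsto s(x)\big[\varphi(x,\tau)-d^\theta(x)\tau\big]$$
on the interval with endpoints $\zeta_0(x)$ and $\zeta_1(x)$. Its derivative is negative at the left endpoint and positive at the right endpoint. It therefore has an interior minimizer $\zeta(x)$, which we choose measurably by Lemma 2.3. Off $D$, put $\zeta=\zeta_1$ where $\theta=1$, and $\zeta=\zeta_0$ elsewhere.

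Suppose that $y$ satisfies (3.7), and let $q=N^*y$. Since $b(y)-a(y)=(d_1-d_0)q$, we have $sq\ge0$ on $D$. Hence (3.14) holds on $D$ for the pair $\zeta,d^\theta$, by minimality. Off $D$ it holds because $d^\theta(x)$ is the derivative of $\varphi(x,\cdot)$ at $\zeta(x)$. Step 1 thus gives (3.6). This includes the case of indicator functions $\theta$, for which (3.7) is empty.

Since $d=d^\theta$ for some $\theta$, Theorem 3.2(ii) gives $\|L_d^{-1}\|\le1/(3\varepsilon)$. By (3.13),
$$\|Wz_1-Wz_0\|\ge\|L_d(z_1-z_0)\|-\varepsilon\|z_1-z_0\|\ge2\varepsilon\|z_1-z_0\|.$$

*Step 3: The other implications.* Assume (b). The Aubin property provides solutions near $\bar u$ for all $f$ near $\bar f$. By Lemma 2.1, all such solutions have the form $Jz$ with $z\in O$ and $Wz=f$. They are therefore unique and Lipschitz continuous in $f$, which is (c).

If (c) holds, Lemma 2.1 gives an inequality as in (b) on some smaller ball. At any smooth point of that ball, $W'$ is injective. This is (a).

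*Step 4: The last assertion.* Take a smooth $\zeta\in O$, and let $d=d_\zeta$. By Step 1, $L_d$ is surjective. Put $X=I+d^{1/2}Nd^{1/2}$, so that $Xd^{1/2}=d^{1/2}L_d$. Given $h$, solve $L_dk=-Nd^{1/2}h$. Then $X(h+d^{1/2}k)=h$, so $X$ is surjective.

The operator
$$\sigma X=\sigma(1-d)+d^{1/2}\sigma Ad^{1/2}$$
is thus semi-Fredholm. It is a compact perturbation of a self-adjoint operator, so its index is zero, and $X$ is injective. If $L_dk=0$, then $Xd^{1/2}k=0$, whence $d^{1/2}k=0$ and $k=L_dk=0$. By Step 1, (a) holds. ∎

For variational inequalities, condition (a) concerns a single linear Wiener-Hopf operator.

**Corollary 3.1.** *Let $K$ be a box, let $T$ be continuously differentiable, and let $\bar u$ solve (2.2) for $f=\bar f$. Put $E=\{\psi_-<\bar u<\psi_+\}$. Then $S$ is strongly regular at $(\bar f,\bar u)$ if and only if it has the Aubin property there and $T'(\bar u)_E$ is injective. For the optimality systems of Case III, strong regularity is equivalent to the Aubin property alone.*

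**Proof.** Strong regularity implies the Aubin property, so we may assume the latter. For small $t>0$, let $\zeta=\bar z$ on $E$, $\zeta=\bar z+te$ where $\bar u=\psi_+$, and $\zeta=\bar z-te$ elsewhere. Then $\zeta\in O$ is smooth, $J\zeta=\bar u$, and
$$W'(\zeta)=T'(\bar u)1_E+1_{E^c}.$$
This operator is injective exactly when $T'(\bar u)_E$ is. Its injectivity gives condition (a) of Theorem 3.3 and follows from condition (b). Case III is covered by the last assertion of that theorem. ∎

We next answer the question of the introduction.

**Theorem 3.4.** *Let $T$ be continuously differentiable and $V$ pointwise maximal monotone. Suppose that $S$ is $M$-Lipschitz continuous and that $W'(\zeta)$ is injective at one smooth point $\zeta\in H$. Then $S$ is single-valued.*

*In particular, if the box $K$ has an extreme point and the solution map of (2.2) is $M$-Lipschitz continuous, then (2.2) has exactly one solution for each $f\in H$.*

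**Proof.** Let $Z$ be the set of points having a neighbourhood on which an inequality $\|Wz-Wz'\|\ge c_0\|z-z'\|$ holds with some $c_0>0$. This set is open, and it contains $\zeta$ by Theorem 3.3.

Let $\bar z$ lie in the closure of $Z$. The ball $O$ of Theorem 3.3 contains a smooth point of $Z$, and $W'$ is injective there. Hence $O\subset Z$. Thus $Z$ is closed, and $Z=H$. By Theorem 3.3, $S$ is strongly regular at every point of its graph. By Lemma 2.1, $W$ is a local homeomorphism.

On a sufficiently small neighbourhood, each local branch of $S$ has the Lipschitz constant $\eta$ of Definition 2.2(a). Indeed, the nearby solutions supplied by that definition must belong to the same branch.

Now let $z(t)$ be continuous on $[0,t_0)$, with $Wz(t)=f(t)$ affine in $t$. Then $u(t)=Jz(t)$ is locally Lipschitz with a uniform constant, so it has a limit as $t\to t_0$. The same is true of $z(t)=u(t)+f(t)-Tu(t)$. By Lemma 2.4, $W$ is bijective, and so $S$ is single-valued.

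Finally, an extreme point of a box equals one of the two bounds almost everywhere. Moving it outwards by $e$, as in Corollary 3.1, gives a smooth point $\zeta$ with $d_\zeta=0$. At this point $W'(\zeta)=I$. ∎

For linear complementarity problems we obtain an explicit criterion. In $\mathbb R^n$, condition (d) below says that $A$ is a P-matrix. The theorem is thus an infinite-dimensional form of the results of [7,17].

**Theorem 3.5.** *Let $A$ be a bounded linear operator on $H$, and let $S$ be the solution map of (2.2) with $T=A$ and $K=H_+$. The following are equivalent:*

(a) *$S$ has the Aubin property at $(0,0)$;*

(b) *$S$ is $M$-Lipschitz continuous;*

(c) *$S$ is a single-valued Lipschitz map on $H$;*

(d) *for some $c>0$, $\int(u\,Au)^+d\mu\ge c\|u\|^2$ for all $u\in H$;*

(e) *for every pointwise maximal monotone $V$, $(A+V)^{-1}$ is a single-valued Lipschitz map on $H$.*

**Proof.** Clearly (e) ⇒ (c) ⇒ (b) ⇒ (a). Assume (a). Corollary 3.1 applies with $E=\emptyset$, so $S$ is strongly regular at $(0,0)$. Since $S(tf)=tS(f)$ for $t>0$, (c) follows.

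Assume (c), with constant $\eta$. Given $u$, form a pair $(v,p)$ from $(u,Au)$ by replacing an entry of smallest modulus by zero wherever $u\,Au>0$. Then $vp\le0$. Both $\|u-v\|$ and $\|Au-p\|$ are at most
$$\rho=\Big(\int(u\,Au)^+d\mu\Big)^{1/2}.$$
Since $v^+p^+=v^-p^-=0$, we have $v^\pm=S(Av^\pm-p^\pm)$. Hence
$$\|u\|\le\rho+\|v\|\le\rho+\eta\|Av-p\|\le\big(1+\eta(1+\|A\|)\big)\rho,$$
which is (d).

Assume (d). Let $\lambda\ge0$ and $f_i\in(A+\lambda I+V)u_i$ for $i=1,2$, and put $u=u_1-u_2$. Pointwise monotonicity gives $u\,Au\le u(f_1-f_2)$, so $c\|u\|\le\|f_1-f_2\|$. Thus $S_\lambda=(A+\lambda I+V)^{-1}$ is single-valued and $1/c$-Lipschitz on its domain.

For $\lambda>\|A\|$ this domain is $H$, because $u\mapsto(\lambda I+V)^{-1}(f-Au)$ is a contraction. If $S_\lambda$ has domain $H$ and $0\le\lambda-\lambda'\le c/2$, the contraction $u\mapsto S_\lambda(f+(\lambda-\lambda')u)$ shows that $S_{\lambda'}$ has domain $H$. Finitely many steps lead to $\lambda=0$, which proves (e). ∎

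**REMARK 3.1.** The following examples show the role of the hypotheses.

(i) *Injectivity and extreme points.* Let $K=H=\ell^2$, and let $T$ be the backward shift. Then $S$ is $M$-Lipschitz continuous and its values are lines. So neither the injectivity condition in Corollary 3.1 nor the extreme point in Theorem 3.4 can simply be omitted.

(ii) *The scalar pointwise form of $V$.* On $\mathbb R^2=\mathbb C$, the map $Wz=z^2/(2|z|)$, with $W0=0$, is nonexpansive. Hence $J=(I-W)/2$ is the resolvent of a maximal monotone operator, and $W$ is the operator (2.3) for $T=-I$. The solution map
$$S(f)=\{\pm|f|\exp(\tfrac i2\arg f)-f/2\}$$
is $M$-Lipschitz continuous and has two values for every $f\ne0$.

(iii) *Unique solvability.* In contrast with $\mathbb R^n$, unique solvability for every $f$ cannot be added to the list in Theorem 3.5. On $\ell^2$, let
$$A=\bigoplus_{n\ge1}\begin{pmatrix}1&1-1/n\\1-1/n&1\end{pmatrix}.$$
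Each block is positive definite. Its unique solution $u_n\ge0$ satisfies $|u_n|^2\le\langle Au_n,u_n\rangle=\langle f_n,u_n\rangle$, so the problem has exactly one solution in $\ell^2$ for each $f$. However, the vectors $(1,-1)$ in the successive blocks show that (d) fails.

**REMARK 3.2.** Our constraints are scalar at each point of $\Omega$. When $\Omega$ is finite, Corollary 3.1 therefore recovers the theorem of [5] for boxes, but not for all polyhedra. We do not know whether the results extend to constraints $u(x)\in C$ with an arbitrary polyhedron $C\subset\mathbb R^m$, to $L^p$ with $p\ne2$, or to obstacle problems in Sobolev spaces with general operators.
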